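# Bandit Problems with Side Observations in an Arbitrary Space: Instance-Optimal Regret for Finite Parameter Sets

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider bandit problems with finitely many possible configurations and i.i.d. side observations from an arbitrary measurable space. Losses are bounded, best arms are unique, and likelihood ratios satisfy moment conditions. No gap or margin condition is imposed. The optimal regret is characterized by a deterministic problem of buying information, in which waiting for a rare side observation has a price. At every configuration, one rule has at most 17 times the regret of any uniformly good rule, plus a remainder. The remainder is bounded when the loss is the inferior sampling time. For general losses it is $O(\log\log t)$ against rules with polylogarithmic regret, and this order cannot be improved. If the information per pull is bounded, the side observation distribution need not be known, at the cost of a factor depending only on the number of configurations. A necessary and sufficient condition for bounded regret follows. Unlike the classical lower bounds, ours must also account for configurations that have the same best arms as the true one.**

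## I. Introduction

In a bandit problem, a player learns about an arm by pulling it and pays for each pull of an inferior arm. Lai and Robbins [1] showed that a uniformly good rule must collect about $\log t$ units of Kullback–Leibler (K-L) information against the alternatives under which another arm is best. For finitely many configurations and actions, the least cost of this information is the value of a linear program, and the optimal regret is either bounded or of order $\log t$ [2]. Larger parameter sets are treated in [3], and bounded regret in [4]. Dong and Ma [5] attain the optimal coefficient of $\log t$ in general interactive problems with finitely many decisions.

Side observations were introduced by Woodroofe [6]. Wang, Kulkarni, and Poor [7], [8] treat them as indices of sub-bandit machines. When learning has to be paid for, their rule postpones it until the most informative machine appears. In [8] they identify a property that makes waiting harmless: the side observation takes finitely many values, with uniformly bounded expected hitting times.

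On an infinite space no such bound is available. There may be no best machine, only increasingly favorable ones that appear increasingly rarely. The coefficient of $\log t$ can then vanish even though exploration never stops, and the results above do not determine the order of the regret.

Hao, Lattimore, and Szepesvári [9] solve the linear problem with finitely many side observation values and list continuous spaces as an open direction. Related work on such spaces gives minimax bounds under margin or gap conditions [10], [11]. Closest in motivation are [12], [13], where exploration is moved to times at which mistakes are cheap. The regret obtained in [13] is $O(\log t)$, and it is bounded when exploration is free with positive probability.

This paper treats finitely many configurations, bounded losses, and i.i.d. side observations on any space, under the regularity conditions of Section II. The results are as follows.

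1) **General Case:** The optimal regret at $\theta$ is governed by the value $D_\theta(\log t)$ of a deterministic problem. One rule, which uses the side observation distribution, is within a factor 17 of every uniformly good rule. The additive remainder is at most logarithmic in the competitor's largest regret. Bounded regret at all configurations is possible exactly when every $D_\theta$ is bounded.

2) **Unknown Distribution:** With bounded information per pull, the same conclusions hold for a rule that does not know the distribution. The factor becomes quadratic in the number of configurations.

3) **Explicit Formula:** With bounded information and a comparability condition on the losses, the optimal order is given by a logarithmic integral. Its convergence is the exact test for bounded regret, and a continuum of rates between $1$ and $\log t$ occurs.

4) **Necessary Conditions:** Adding a configuration with the *same* best arms can raise the optimal regret, among polylogarithmic rules, from $O(1)$ to order $(\log t)^{1/3}$. In a similar three-configuration model, no rule is order-optimal at every configuration.

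The change of measure we use comes from [1]. Verifying a guessed configuration goes back to [14] and is used in [2], [5]. Tests that may run forever are from [15], and ratios of regret to information are central in [16]. Doubling and equal time sharing are standard in online algorithms. The contribution here is the problem $D_\theta$ and the bounds that tie it to the regret.

Sections II and III give the model and define $D_\theta$. Sections IV through VII present the four results, and Section VIII concludes. The proofs are in the appendices.

## II. General Formulation

There are $K$ arms and a known finite set $\Theta$ of configurations. The side observations $\{X_\tau\}$ are i.i.d. on a measurable space $\mathbf X$, with a distribution $G$ that does not depend on the configuration. At time $t$ the player sees $X_t$ and selects an arm $\phi_t$, possibly at random. Under configuration $\theta$, the reward has conditional distribution $H_\theta(\cdot|X_t,\phi_t)$. The arms may share parameters in any way. Except in Section V, $G$ is known.

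A pull incurs a loss $c_\theta(x,i)\in[0,1]$, which vanishes at a best arm $M_\theta(x)$. The functions $c_\theta$ are known. The gap in mean reward gives the usual regret, and $1\{i\ne M_\theta(x)\}$ gives the inferior sampling time of [8]. We use the word regret for any such loss.

Table I collects the notation. All functions are measurable. Constants in $O(\cdot)$ may depend on the model, $G$, and the rule, but not on $t$.

**TABLE I: Glossary**

| Notation | Description |
|---|---|
| $R_\lambda(t)$ | $\sum_{\tau\le t}c_\lambda(X_\tau,\phi_\tau)$, the loss that the pulls would cause if $\lambda$ were true |
| $r_\theta(t)$ | $\mathsf E_\theta R_\theta(t)$, the regret at $\theta$ |
| $I_\lambda(x,i)$ | The K-L number of $H_\theta(\cdot\vert x,i)$ relative to $H_\lambda(\cdot\vert x,i)$, for the $\theta$ under discussion |
| $J_\lambda(t)$ | $\sum_{\tau\le t}I_\lambda(X_\tau,\phi_\tau)$ |
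| $Z_\lambda(t)$ | The log-likelihood ratio of $\theta$ to $\lambda$ after $t$ rounds |

*Definition 2.1 (Uniformly Good Rules):* A rule is uniformly good if $r_\theta(t)=o(t^\alpha)$ for all $\theta$ and $\alpha>0$. It is *polylogarithmic* if $r_\theta(t)=O(\log^d t)$ for all $\theta$ and some $d$.

The following regularity conditions are in force throughout, for all $\theta\ne\lambda$.

- *R1:* $H_\theta(\cdot|x,i)$ and $H_\lambda(\cdot|x,i)$ are mutually absolutely continuous and $I_\lambda(x,i)<\infty$. Under $\theta$, their log-likelihood ratio has variance at most $\kappa I_\lambda(x,i)$, for a constant $\kappa$.
- *R2:* For $G$-almost every $x$, $M_\theta(x)$ is the only arm with zero loss. For some $i$, $G\{x:I_\lambda(x,i)>0\}>0$.
- *R3:* For some $\eta>0$ and every $i$, $\mathsf E\,I_\lambda(X_1,i)^\eta<\infty$.

Some results also use the following assumptions.

- Bounded information (*A1*): all $I_\lambda(x,i)$ are at most a constant $\bar I$.
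- Comparable twins (*A2*), which is stated in Section III.

*R1* holds for Gaussian rewards with known variances, which may depend on $(x,i)$. *R1*, *R3*, and *A1* hold for Bernoulli rewards with means bounded away from 0 and 1.

## III. Essential Quantities

Fix $\theta$, and let $\Delta_\lambda=\mathsf E\,c_\lambda(X_1,M_\theta(X_1))$.

*Definition 3.1 (Rivals and Twins):* Let $\mathcal N$ be the set of $\lambda\ne\theta$ with $I_\lambda(x,M_\theta(x))=0$ for almost every $x$. A member of $\mathcal N$ is a *rival* of $\theta$ if $\Delta_\lambda>0$, and a *twin* if $\Delta_\lambda=0$.

Playing $M_\theta$ exposes every configuration outside $\mathcal N$ for free. Rivals are the alternatives of the classical lower bounds. Twins have the same best arms as $\theta$ and do not appear in those bounds.

*Definition 3.2 (Orders and Plans):* An *order* is a pair $(A,i)$ with $G(A)>0$. It instructs the player to follow $M_\theta$ until the side observation falls in $A$, and then to pull arm $i$. Its information against $\lambda$ and its cost under $\lambda$ are
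$$v_\lambda=\inf_{x\in A}I_\lambda(x,i),\qquad w_\lambda=\frac{\Delta_\lambda}{G(A)}+\sup_{x\in A}c_\lambda(x,i).$$
A *plan* is a sequence of orders $(A_j,i_j)$. We write
$$V_{\lambda,k}=\sum_{j\le k}v_{\lambda,j},\qquad W_{\lambda,k}=\sum_{j\le k}w_{\lambda,j}.$$
The *level* after $k$ orders is $L_k=\min_{\mu\text{ rival}}V_{\mu,k}$.

*Definition 3.3 (Price):* The price of order $j$ in a plan is
$$w_{\theta,j}+\sum_{\lambda\in\mathcal N}w_{\lambda,j}\,e^{-V_{\lambda,j-1}}. \tag{1}$$
$D_\theta(\ell)$ is the infimum of the total price over finite plans whose final level is at least $\ell$. If $\theta$ has no rival, $D_\theta\equiv0$.

The factor $e^{-V_\lambda}$ represents the odds that $\lambda$ is true. Waiting for a rare set is expensive under a rival, so it becomes affordable only after that rival has been made unlikely. Waiting costs nothing under a twin, but the exploratory pulls themselves may be expensive under it. The second assumption limits this effect.

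- Comparable twins (*A2*): there is a constant $\Gamma$ such that $c_\lambda(x,i)\le\Gamma c_\theta(x,i)$ for all $i$ and almost every $x$, whenever $\lambda$ is a twin of $\theta$.

The following cases are covered.

- *Example 1:* *A2* always holds for the inferior sampling time.
- *Example 2:* *A2* holds if there are no twins, if the positive losses are bounded away from zero, or if $c_\theta(x,i)=h(x)d_\theta(i)$.

## IV. General Case

### A. Lower Bound

*Theorem 4.1:* For every uniformly good rule, every $\theta$, and every $\delta>0$,
$$D_\theta(\log t)\le(2+\delta)\,r_\theta(t)+O\Big(\log\Big(2+\sum_{\lambda\text{ twin of }\theta}r_\lambda(t)\Big)\Big).$$
Under *A2*, the last term can be replaced by $O(1)$.

The proof turns a sample path of the rule into a plan. The rule cannot use values that are too rare to have appeared. Nor can it make pulls that are costly under another configuration, unless it has evidence against that configuration or accepts large regret there.

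### B. Scheme of Repeated Trials

*Definition 4.1 (Safe Scripts):* A *script* for $\theta$ is a rule that ignores the rewards. It is *$\alpha$-safe* if, almost surely,
$$\sup_t R_\lambda(t)e^{-\alpha J_\lambda(t)}<\infty\qquad\text{for all }\lambda\ne\theta.$$

Given an $\alpha$-safe script for each configuration, with $0<\alpha<1$, fix $\beta\in(\alpha,1)$. Trials $m=1,2,\dots$ are run as follows.

- Step 1: Take the next $\theta$ in a cyclic ordering of $\Theta$ and start its script afresh.
- Step 2: End the trial after the first round at which $R_\lambda>m\,e^{\beta Z_\lambda}$ for some $\lambda\ne\theta$. Both quantities are computed within the trial.

*Lemma 4.1:* Suppose the script for $\theta$ satisfies $R_\theta(t)\le f_\theta(t)+\zeta$ for all $t$. Here $f_\theta\ge0$ is deterministic and nondecreasing, and $\zeta\ge0$ is integrable. Then the scheme has
$$r_\theta(t)\le(1+o(1))f_\theta(t)+O(1).$$

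Each script can therefore be designed as though its configuration were known and the rewards carried no noise.

### C. Asymptotic Tightness

*Theorem 4.2:* There is a rule $\phi^*$ whose regret satisfies, for every $\theta$,
$$r^*_\theta(t)\le(8+o(1))\,D_\theta(\log t)+O(1)=O(\log t).$$

Combining the two theorems gives the main conclusions.

*Corollary 4.1:* Let $r$ be the regret of any uniformly good rule.

1) Under *A2*, and in particular for the inferior sampling time, $r^*_\theta(t)\le17r_\theta(t)+O(1)$ for every $\theta$.
2) If the rule is polylogarithmic, $r^*_\theta(t)\le17r_\theta(t)+O(\log\log t)$ for every $\theta$.
3) In all cases, $\max_\theta r^*_\theta(t)\le17\max_\theta r_\theta(t)+O(1)$.

*Corollary 4.2 (Bounded Regret):* Some rule has bounded regret at every configuration if and only if $\sup_\ell D_\theta(\ell)<\infty$ for every $\theta$.

## V. Unknown Side Observation Distribution

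### A. Formulation

We now assume *A1* and withhold $G$ from the player. Substituting an estimate of $G$ into Definition 3.3 is not enough, because the best early purchases may depend on values that are still too rare to have been seen. The following script needs no forecast.

### B. Scheme of Equal Spending

Fix $\theta$ and suppose for now that its rivals and twins are known. If there is no rival, the script always plays $M_\theta$. Otherwise, let $a=\max\{1,2\bar I\}$. Keep a counter $k_\nu$ and an account for each $\nu\in\mathcal N$, all initially zero. Put
$$c^k=c_\theta+\sum_{\lambda\in\mathcal N}e^{-3a(k_\lambda+1)}c_\lambda,$$
$$g_{\nu,k,u}(x)=\max\{I_\nu(x,i):c^k(x,i)\le uI_\nu(x,i)\},$$
with $\max\emptyset=0$. Thus $g_{\nu,k,u}(x)$ is the information against $\nu$ available at $x$ for a unit price of at most $u$.

Epoch $n=1,2,\dots$ has $|\mathcal N|n+1$ blocks of $\lceil e^{3an}\rceil$ rounds. The script plays $M_\theta$ except during purchases.

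- *Quotes:* The first block is used only for observation. The quote $q_\nu(k)$ is the least $u\in\{j/n^2:1\le j\le n^3\}$ for which the sum of $g_{\nu,k,u}(X_\tau)$ over that block is at least $e^{an}/2$. If there is none, the quote is $n$.
- *Purchases:* To buy $\nu$, use the next block and set $u=q_\nu(k)$. Whenever $g_{\nu,k,u}(X_\tau)>0$, pull an arm attaining it, until $8a$ units of information against $\nu$ have been collected or the block ends. Then increase $k_\nu$ by one.
- *Scheduling:* A purchase of $\nu$ is due if $k_\nu<n$ and its account is at least its current quote. Due purchases are made one at a time, each emptying its account. When none is due, an auxiliary clock runs, using no rounds, and all accounts grow at unit rate. Buying and the clock stop for the epoch once $k_\mu=n$ for every rival $\mu$.

Counters and accounts carry over between epochs. Since $k_\nu\le n$, there are enough blocks.

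To find the rivals and twins, keep two flags for each $\lambda\ne\theta$. The first is raised on seeing an $x$ with $I_\lambda(x,M_\theta(x))>0$, and the second on seeing an $x$ with $c_\lambda(x,M_\theta(x))>0$. Classify $\lambda$ by treating unflagged events as null, and restart the script whenever a new flag is raised.

### C. Asymptotic Tightness

*Theorem 5.1:* Assume *R1* and *A1*. The scheme of repeated trials with these scripts and $\beta=3/4$ does not depend on $G$. For every $G$ satisfying *R2* and every $\theta$,
$$r_\theta(t)\le200\,|\Theta|^2D_\theta(\log t)+O(1).$$

By Theorem 4.1, this rule satisfies Corollary 4.1 with $17$ replaced by $401|\Theta|^2$, even against competitors designed for $G$. It has bounded regret whenever any rule has bounded regret at all configurations.

The reason is that, at any moment, some account can buy its next unit about as cheaply as the best plan did. Equal spending gives that account a fixed share of the budget.

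## VI. Explicit Formula

### A. Formulation

Assume *A1*. For $\lambda\in\mathcal N$ and $u\ge0$, the supply of information at unit price at most $u$ is
$$\Phi_\lambda(u)=\mathsf E\max\{I_\lambda(X_1,i):c_\theta(X_1,i)\le uI_\lambda(X_1,i)\}.$$
By *R2* we may fix $u_0>0$ with every $\Phi_\lambda(u_0)>0$. For a rival $\mu$, let
$$\Psi_\mu(t)=\int_0^{u_0}\log^+\min\Big\{t,\frac1{\Phi_\mu(u)}\Big\}\,du.$$
Another choice of $u_0$ changes $\Psi_\mu$ by $O(1)$.

### B. Lower Bound

*Theorem 6.1:* Under *A1*, for every uniformly good rule, every rival $\mu$ of $\theta$, and every $\delta>0$,
$$r_\theta(t)\ge(1-\delta)\Psi_\mu(t)-O(1).$$

### C. Asymptotic Tightness

*Theorem 6.2:* Under *A1* and *A2*, for every $\delta>0$ there is a uniformly good rule such that, for every $\theta$,
$$r_\theta(t)\le(1+\delta)\sum_{\mu\text{ rival of }\theta}\Psi_\mu(t)+O(1).$$

With a single rival, the two bounds determine the leading constant. With any number of rivals, monotone convergence gives the following test.

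*Corollary 6.1:* Under *A1* and *A2*, some uniformly good rule has bounded regret at $\theta$ if and only if
$$\int_0^{u_0}\log\Phi_\mu(u)\,du>-\infty\qquad\text{for every rival }\mu.$$

- *Example 3:* For finite $\mathbf X$ and the inferior sampling time, $\Phi_\mu(u)=0$ exactly when $u<1/\max_{x,i}I_\mu(x,i)$. Theorem 6.1 then gives the inf-sup constant of [8].
- *Example 4:* Let $X_t$ be standard exponential and let $p:[0,\infty)\to(0,1/2]$ be nonincreasing. Take $\Theta=\{\theta,\mu\}$, two Gaussian arms of variance $1/2$, and the gap in means as the loss. Arm 1 has mean 0. Arm 2 has mean $-p(x)$ under $\theta$ and $1-p(x)$ under $\mu$. Then $I_\mu(x,2)=1$, and $\log(1/\Phi_\mu(u))$ is the length of $\{p>u\}$. With $u_0=1/2$,
$$\Psi_\mu(t)=\int_0^{\log t}p(x)\,dx.$$

By Example 4, every unbounded increasing concave function of $\log t$ is the optimal order in some problem. If $p$ is integrable, the regret is bounded, although the best arm never depends on $x$ and every inferior pull has positive cost.

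## VII. Necessary Conditions

We show that the twins in (1) and the remainder in Corollary 4.1 are both needed. Let $\mathbf X=\{0,1,\dots\}$ and $G(n)=2^{-n-1}$. Take two Gaussian arms of unit variance, with the gap in means as the loss. Arm 1 always has mean 0. The means of arm 2 are as follows.

| Configuration | $x=0$ | $x=n\ge1$ |
|---|---|---|
| $\theta$ | $-1$ | $-p_n16^{-n}$ |
| $\lambda$ | $-1/2$ | $-8^{-n}$ |
| $\mu$ | $1$ | $4^{-n}$ |

For the choices of $p_n$ below, *R1*–*R3* and *A1* hold, $\mu$ is a rival of $\theta$, and $\lambda$ is a twin.

*Theorem 7.1:*

1) Let $p_n=n^{-2}$. The optimal regret at $\theta$ among polylogarithmic rules is of order $(\log t)^{1/3}$. If $\lambda$ is deleted from the model, bounded regret is possible at both remaining configurations.
2) Let $p_n=2^{-n}$. Some polylogarithmic rule has $r_\theta(t)=O(1)$. However, every uniformly good rule with $r_\lambda(t)=O(\log t)$ has $r_\theta(t)=\Omega(\log\log t)$.

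Since $\phi^*$ has regret $O(\log t)$ everywhere, part 2 shows that no rule is order-optimal at both $\theta$ and $\lambda$. It also shows that no rule satisfies part 2 of Corollary 4.1 with remainder $o(\log\log t)$, whatever factor replaces 17.

In this model, one unit of information against $\mu$ at $x=n$ costs about $p_n$ under $\theta$ and about $2^n$ under $\lambda$. The same pulls reveal almost nothing about which of these two is true. The player must therefore first pay to learn that the cheap experiment really is cheap.

## VIII. Conclusions

For finite parameter sets and i.i.d. side observations, the optimal regret on an arbitrary space is governed by the deterministic price $D_\theta$. This price charges for waiting and for the harm that exploration would do under other configurations. Table II summarizes the results. Infinite parameter sets, the dependent sequences of [8], and the best possible constant factors are not treated here.

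**TABLE II: Summary of Results under *R1*–*R3***

| Further conditions | $G$ | Result |
|---|---|---|
| None | Known | Bounded regret everywhere iff all $D_\theta$ are bounded |
| None | Known | Factor 17 plus $O(\log\log t)$ against polylogarithmic rules; the remainder is sharp |
| *A2* | Known | Factor 17 plus $O(1)$ against uniformly good rules |
| *A1* | Unknown | The three preceding rows, with factor $401\lvert\Theta\rvert^2$ |
| *A1*, *A2* | Known or unknown | Optimal order $1+\sum_\mu\Psi_\mu(t)$ |

## Appendix A: Preliminaries

Fix $\theta$ and work under $\mathsf P_\theta$. We write $C$ for constants and $\xi$ for almost surely finite random variables. Neither depends on time, and both may change from line to line.

Markov's inequality and the Borel–Cantelli lemma along $t=2^j$ give the following fact.

(M) If $U(t)\ge0$ is nondecreasing and $\mathsf EU(t)=O(t^p)$, then $U(t)=O(t^{p+\epsilon})$ almost surely, for each $\epsilon>0$.

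*Lemma A.1:* For any rule and any $\epsilon>0$, $|Z_\lambda(t)-J_\lambda(t)|\le\epsilon J_\lambda(t)+\xi$ for all $t$.

*Proof:* Let $d_\tau$ be the increment of $Z_\lambda-J_\lambda$. Given the past and $(X_\tau,\phi_\tau)$, it has mean zero and variance at most $\kappa I_\lambda(X_\tau,\phi_\tau)$. The conditional variances of the martingale $\sum_\tau d_\tau/(1+J_\lambda(\tau))$ therefore sum to at most $\kappa$, so it converges. Apply Kronecker's lemma if $J_\lambda\to\infty$, and summation by parts otherwise. ∎

Put
$$Y_\lambda(t)=\sum_{\tau\le t}c_\lambda(X_\tau,\phi_\tau)e^{-Z_\lambda(\tau-1)}.$$
A change of measure gives $\mathsf E_\theta Y_\lambda(t)=r_\lambda(t)$. By Lemma A.1,
$$R_\lambda(s)\le\xi\,Y_\lambda(t)\,e^{(1+\epsilon)J_\lambda(s-1)}\qquad\text{for all }s\le t. \tag{2}$$

*Lemma A.2:* For a uniformly good rule and a rival $\mu$, $\liminf J_\mu(t)/\log t\ge1$ almost surely.

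*Proof:* By (M), $R_\theta(t)$ and $Y_\mu(t)$ are $O(t^\epsilon)$ for every $\epsilon>0$. By *R2* and $\Delta_\mu>0$, the variable $\min_i(c_\theta+c_\mu)(X_1,i)$ has positive mean. Hence $R_\theta+R_\mu$, and with it $R_\mu$, grows linearly. Apply (2) with $s=t$ and let $\epsilon\downarrow0$. ∎

By *R2* there is a finite plan $Q$ with information at least 1 against every member of $\mathcal N$. When plans are concatenated, their information adds, and the price is at most the sum of their prices. Thus
$$D_\theta(\ell+\ell')\le D_\theta(\ell)+C(1+\ell')\qquad(\ell'\ge0), \tag{3}$$
and in particular $D_\theta(\ell)=O(\ell)$.

*Lemma A.3:* Suppose a finite plan has level at least $\ell$ and total $\theta$-cost $W_\theta$. Suppose also that, for some $b\ge1$,
$$W_{\lambda,k}\le b\,e^{0.9V_{\lambda,k-1}}\qquad\text{for all }k\text{ and }\lambda\in\mathcal N.$$
Then $D_\theta(\ell)\le W_\theta+C(1+\log b)$, with $C$ independent of the plan.

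*Proof:* The function $h(y)=\min\{1,(b/y)^{10/9}\}$ is nonincreasing, so
$$\sum_kw_{\lambda,k}e^{-V_{\lambda,k-1}}\le\sum_kw_{\lambda,k}h(W_{\lambda,k})\le\int_0^\infty h=10b.$$
Placing $\lceil\log b\rceil$ copies of $Q$ in front of the plan reduces each such sum to at most 10. ∎

## Appendix B: Proof of Theorem 4.1

We may assume that $\theta$ has a rival. Fix $\epsilon\le0.1$.

*Rounding.* For each $\tau$, partition $[0,\infty)$ into $[0,\tau^{-2})$, successive intervals of endpoint ratio $1+\epsilon$ until $\tau^{1/\eta}$ is covered, and one unbounded interval. Partition $\mathbf X$ according to the intervals containing the finitely many numbers $c_\lambda(x,i)$ and $I_\lambda(x,i)$. The number of cells is polylogarithmic in $\tau$.

Let $A_\tau$ be the cell containing $X_\tau$. Almost surely $G(A_\tau)>0$, and $\mathsf E[1/G(A_\tau)]$ is at most the number of cells. By (M),
$$\sum_{\tau\le s}1/G(A_\tau)\le\xi s^{1.1}. \tag{4}$$
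By *R3* and Borel–Cantelli, only finitely many $X_\tau$ produce a number in the unbounded interval.

*The plan.* List the orders $(A_\tau,\phi_\tau)$, $\tau\le t$, each twice. Before either copy of order $s$, the information against $\lambda$ satisfies
$$V_\lambda\ge\frac{2}{1+\epsilon}J_\lambda(s-1)-\xi,\qquad\text{so}\qquad0.9V_\lambda\ge1.6J_\lambda(s-1)-\xi. \tag{5}$$
By Lemma A.2 the final level is at least $\log t-\xi$. The total $\theta$-cost is at most $2(1+\epsilon)R_\theta(t)+4$.

Consider the cost under $\lambda\in\mathcal N$ through both copies of order $s$. For a rival, (4) and Lemma A.2 bound it by
$$\xi s^{1.1}\le\xi e^{1.6J_\lambda(s-1)}.$$
For a twin, (2) bounds it by
$$2(1+\epsilon)R_\lambda(s)+4\le\xi(1+Y_\lambda(t))e^{1.1J_\lambda(s-1)}.$$
By (5), Lemma A.3 applies with $b=\xi(1+\sum_{\text{twins}}Y_\lambda(t))$. Together with (3), it yields
$$D_\theta(\log t)\le2(1+\epsilon)R_\theta(t)+C\log\Big(1+\sum_{\text{twins}}Y_\lambda(t)\Big)+\xi. \tag{6}$$

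*Expectation.* Choose a constant $z$ with $\mathsf P(\xi\le z)\ge1-\epsilon$ and integrate (6) over that event. By Jensen's inequality,
$$(1-\epsilon)D_\theta(\log t)\le2(1+\epsilon)r_\theta(t)+C\log\Big(1+\sum_{\text{twins}}r_\lambda(t)\Big)+z.$$
Taking $\epsilon$ small proves the first claim.

Under *A2*, the cost under a twin is at most $3\Gamma R_\theta(t)+4$, so we may instead take $b=\xi(1+R_\theta(t))$. The second claim follows in the same way from $C\log(1+R_\theta)\le\epsilon R_\theta+O(1)$. ∎

## Appendix C: Proofs of Lemma 4.1 and Theorem 4.2

*Proof of Lemma 4.1:* Trials start at stopping times, so each sees fresh i.i.d. side observations.

Suppose trial $m$ has candidate $\theta$ while $\lambda\ne\theta$ is true. Its total loss is at most $1+m\sup_te^{\beta Z_\lambda(t)}$. Under $\lambda$, $e^{Z_\lambda}$ is a nonnegative martingale starting at 1. Ville's inequality, $\mathsf P_\lambda(\sup e^{Z_\lambda}\ge y)\le1/y$, bounds the expected loss by $1+m/(1-\beta)$.

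Now let $\theta$ be true. By safety and Lemma A.1, its script run forever has
$$\max_{\lambda\ne\theta}\sup_tR_\lambda(t)e^{-\beta Z_\lambda(t)}<\infty$$
almost surely. The probability that a correct trial with index $m$ ever ends therefore tends to zero. Hence the probability $\rho_m$ that trial $m$ starts decays at least geometrically.

Let $\sigma_m$ be the length of a correct trial with index $m$. At most one trial lasts forever, so
$$r_\theta(t)\le f_\theta(t)+\sum_m\rho_m\Big(1+\frac m{1-\beta}+\mathsf E\zeta+\mathsf E\big[f_\theta(t\wedge\sigma_m);\sigma_m<\infty\big]\Big).$$
The sum is bounded if $f_\theta$ is bounded. Otherwise it is $o(f_\theta(t))$ by dominated convergence. ∎

*Lemma C.1:* If $\theta$ has a rival, there is an infinite plan with $L_k\to\infty$ such that
$$W_{\lambda,k}\le Ce^{1.1V_{\lambda,k-1}}\quad(\lambda\in\mathcal N),\qquad\sum_{j\le k}\frac1{G(A_j)}\le Ce^{1.1L_{k-1}}. \tag{7}$$
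Moreover, the total price $F(\ell)$ of its orders with $L_{k-1}\le\ell$ satisfies
$$F(\ell)\le(4+o(1))D_\theta(\ell)+O(1).$$

*Proof:* If $\Pi_k$ is the price of the first $k$ orders of any plan, then
$$W_{\lambda,k}\le\Pi_ke^{V_{\lambda,k-1}}. \tag{8}$$
The second bound in (7) follows from the first, applied to a rival attaining $L_{k-1}$.

*Unbounded $D_\theta$.* For $m\ge0$, let $\ell_m$ be the largest nonnegative integer with $D_\theta(\ell_m)<2^m$. Choose a plan $P_m$ of level at least $\ell_m$ and price below $2^m$. Concatenate $P_0,P_1,\dots$, following each with seven copies of $Q$.

During $P_m$ and the copies following it, $\Pi_k\le2^{m+1}+C(m+1)$ and $V_{\lambda,k-1}\ge7m$. Since $2^m\le e^{0.7m}$, (8) gives (7).

Let $m$ be least with $D_\theta(\lfloor\ell\rfloor+1)<2^m$. Then
$$F(\ell)\le2^{m+1}+C(m+1),\qquad2^m\le1+2D_\theta(\ell+1).$$
Now use (3).

*Bounded $D_\theta$.* Choose plans $P^{(n)}$ of level at least $n$ and price at most $S=1+\sup D_\theta$. Call the shortest prefix of level at least $m$ the $m$-head.

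For $m\ge1$, some rival has information below $m$ before the last order of this head. By (8), the head has $\sum1/G(A_j)\le CSe^m$. This bounds the number of its orders from above and each $G(A_j)$ from below. As $I_\lambda$ is finite, it also bounds the information in the head, uniformly in $n$.

Pass to a diagonal subsequence along which the price and the information vector of every $m$-head converge. Let $\pi_m\le S$ be the limiting price. Choose $n_m\ge m+1$ so that the $m$-head and the $(m+1)$-head of $P^{(n_m)}$ are within $2^{-m}$ of their limits in every coordinate. Let segment $m$ consist of the orders between these two heads, and concatenate segments $0,1,\dots$.

By telescoping, the information preceding segment $m$ is at most 5 below its value in $P^{(n_m)}$, in every coordinate. So the level tends to infinity, and segment $m$ has price at most
$$e^5(\pi_{m+1}-\pi_m+2^{1-m}).$$
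The total price is finite, and (8) gives (7). ∎

*Proof of Theorem 4.2:* If $\theta$ has no rival, its script always plays $M_\theta$. Twins then incur no loss, and $J_\lambda$ grows linearly for every other $\lambda\neq\theta$. This script is safe, with $f_\theta=0$.

Otherwise, take the plan of Lemma C.1. Execute each order twice, using only odd rounds, and do not begin order $k$ before round $e^{L_{k-1}}$. Play $M_\theta$ at all other times. Then $R_\theta(t)\le2F(\log t)$.

By (7), the time needed to finish all orders with $L_{k-1}\le m$ has expectation $O(e^{1.1m})$. By Markov's inequality and Borel–Cantelli, it is at most $\xi e^{1.2m}$. If $k$ is the first unfinished order after round $t$, then
$$t\le\xi e^{1.2L_{k-1}},\qquad J_\lambda(t)\ge2V_{\lambda,k-1}.$$

For a rival, $R_\lambda(t)\le t\le\xi e^{0.6J_\lambda(t)}$. For a twin, $R_\lambda(t)\le2W_{\lambda,k}\le Ce^{0.55J_\lambda(t)}$. For the remaining $\lambda\ne\theta$, the even rounds make $J_\lambda$ grow at least linearly. The script is $0.6$-safe, and Lemma 4.1 completes the proof. ∎

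## Appendix D: Proof of Theorem 5.1

The time at which all flags of positive probability have been raised is a stopping time with finite mean, and almost surely no other flag is raised. The preceding rounds add an integrable amount to the loss and do not affect safety. We may therefore assume that the classification is correct. The case without rivals is as in Appendix C, so suppose there is a rival.

*Step 1: Good epochs.* Call epoch $n$ good if the following hold for all $\nu$, all $k\in\{0,\dots,n\}^{\mathcal N}$, and all grid values $u$.

- If $\mathsf Eg_{\nu,k,u}\ge e^{-2an}$, its sum over the first block is at least $e^{an}/2$.
- If its sum over the first block is at least $e^{an}/2$, its sum over every other block is at least $8a$.

The summands lie in $[0,\bar I]$. For large $n$, Chernoff bounds show that each requirement fails with probability at most $\exp(-e^{an}/C)$. For the second, distinguish whether the expected block sum exceeds $e^{an}/4$. There are polynomially many requirements.

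Let $n^*$ be the larger of the last bad epoch and a sufficiently large constant. Then $\mathsf E(n^*)^2<\infty$.

Since $c^k\le|\Theta|$, *R2* gives an integer $u^*$ with $\inf_{\nu,k}\mathsf Eg_{\nu,k,u^*}>0$. After epoch $n^*$, all quotes are at most $u^*$ and every purchase collects its $8a$ units. Therefore
$$J_\lambda\ge8a(k_\lambda-n^*)\qquad(\lambda\in\mathcal N). \tag{9}$$

Each rival is bought once per epoch. So the clock advances by at most $n$ in epoch $n$, and by at most $u^*$ if $n>n^*$.

Let $s$ be the clock reading. A purchase at quote $q$ collects at most $9a$ units, so its $c^k$-loss is at most $9aq$. The quotes paid sum to at most $|\mathcal N|s$. Consequently,
$$R_\theta\le9a|\mathcal N|s,\qquad R_\lambda\le9a|\mathcal N|s\,e^{3a(k_\lambda+1)}\quad\text{for a twin }\lambda. \tag{10}$$

*Step 2: Safety.* In epoch $n$ we have $t=O(e^{4an})$. A rival has $k_\mu\ge n-1$, so (9) gives $R_\mu\le t\le\xi e^{J_\mu/2}$. For $\lambda\notin\mathcal N\cup\{\theta\}$, the first blocks make $J_\lambda$ grow exponentially in $n$, which suffices.

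Consider a twin $\lambda$ after epoch $n^*$. The clock advances by at most $u^*$ in an epoch in which $\lambda$ is bought. It also advances by at most $u^*$ over any run of epochs in which $\lambda$ is not bought, because $k_\lambda<n$ throughout such a run and the account keeps growing. Hence $s\le\xi(1+k_\lambda)$. By (9) and (10), $R_\lambda\le\xi e^{J_\lambda/2}$. The script is $1/2$-safe.

*Step 3: One quote is always low.* Take the plan of Lemma C.1. Let *group* $(\nu,m)$ consist of its orders $j$ with
$$am\le V_{\nu,j-1}<a(m+1),$$
and let $\pi_{\nu,m}$ be their total price. Call the group complete if $V_\nu$ eventually reaches $a(m+1)$. Since $\bar I\le a/2$, a complete group carries at least $a/2$ units of information against $\nu$.

Suppose the clock is running in an epoch $n>n^*$. Among the complete groups $(\nu,k_\nu)$ with $k_\nu<n$, choose one whose last order $j^*$ comes first, and call it *critical*. One exists because some rival has counter $n-1$. By this choice,
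$$V_{\lambda,j^*-1}<a(k_\lambda+1)\qquad\text{whenever }k_\lambda<n. \tag{11}$$
In particular $L_{j^*-1}<an$. By (7),
$$T:=\sum_{j\le j^*}1/G(A_j)\le Ce^{1.1an}.$$

The critical group $(\nu,m)$ has at most $T$ orders. Use (11) for those $\lambda$ with $k_\lambda<n$, and $c_\lambda\le1$ for those with $k_\lambda=n$. This gives
$$\sum_{j\in(\nu,m)}\sup_{x\in A_j}c^k(x,i_j)\le\pi_{\nu,m}+|\mathcal N|Te^{-3an}\le\pi_{\nu,m}+n^{-2}.$$

Set $u=4(\pi_{\nu,m}+n^{-2})/a$. Orders of the group with $\sup_{A_j}c^k(\cdot,i_j)>uv_{\nu,j}$ carry at most $a/4$ units in total. The others carry at least $a/4$, and each of them satisfies $G(A_j)v_{\nu,j}\le\mathsf Eg_{\nu,k,u}$. Dividing by $G(A_j)$ and summing, we obtain
$$\mathsf Eg_{\nu,k,u}\ge\frac{a}{4T}\ge e^{-2an}.$$
The epoch is good and $n\ge m+1$. Rounding $u$ up to the grid, or using $q_\nu\le n$ if $u>n$, gives
$$q_\nu(k)\le\frac{4\pi_{\nu,m}}a+\frac5{(m+1)^2}. \tag{12}$$

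*Step 4: Total cost.* While the clock runs with $(\nu,m)$ critical, account $\nu$ is below the bound (12). That account is not emptied until the purchase that takes $k_\nu$ past $m$. So (12) also bounds the total clock time during which $(\nu,m)$ is critical.

Groups that are critical by epoch $n$ contain only orders with $L_{j-1}<an$, and each order belongs to $|\mathcal N|$ groups. Hence
$$s\le(n^*)^2+\frac{4|\mathcal N|}aF(an)+C.$$
In epoch $n$ we have $an\le a+\log t$. By (10),
$$R_\theta(t)\le36|\Theta|^2F(a+\log t)+C(n^*)^2.$$
Lemma C.1, (3), and Lemma 4.1 finish the proof. ∎

## Appendix E: Proofs of Theorems 6.1 and 6.2

*Proof of Theorem 6.1:* Every pull satisfies
$$c_\theta\ge\int_0^{u_0}I_\mu\,1\{c_\theta>uI_\mu\}\,du.$$
In the first $s$ rounds, the expected information from pulls with $c_\theta\le uI_\mu$ is at most $s\Phi_\mu(u)$. Therefore
$$r_\theta(t)\ge\int_0^{u_0}\max_{0\le s\le t}\big(\mathsf E_\theta J_\mu(s)-s\Phi_\mu(u)\big)\,du.$$
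By Lemma A.2 and Fatou's lemma, $\mathsf E_\theta J_\mu(s)\ge(1-\delta)\log(s+1)-C$ for all $s$. Take $s=\lfloor\min\{t,1/\Phi_\mu(u)\}\rfloor$. ∎

*Proof of Theorem 6.2:* Fix $\gamma\in(1,2)$ with $\gamma^2<1+\delta$. For a rival $\mu$, put
$$u_{\mu,n}=\min\big\{u_0,\ \inf\{u\ge0:\Phi_\mu(u)\ge2^{-n/\gamma}\}\big\}.$$
These prices are nonincreasing in $n$. As $\Phi_\mu$ is right-continuous, $\Phi_\mu(u_{\mu,n})\ge2^{-n/\gamma}$ for large $n$. Let $f_n=\gamma^2\sum_\mu\Psi_\mu(2^n)$, and note that $f_{n+1}\le f_n+C$.

The script assigns rounds cyclically to the configurations and plays $M_\theta$ by default. Epoch $n\ge0$ consists of rounds $2^n$ through $2^{n+1}-1$. In a round assigned to $\lambda\in\mathcal N$, the script pulls the most informative arm within a unit price, provided that its information is positive and that the total collected in $\lambda$'s rounds is below a target.

- For a rival $\mu$, the price is $u_{\mu,n}$ and the target is $\gamma n\log2$.
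- For a twin, the price is $u_0$ and the target is $2\log(2+f_n)$.

The expected supply in epoch $n$ is exponential in $n$, and the targets are $O(n)$. By Chernoff bounds and Borel–Cantelli, all targets are met by the end of every sufficiently late epoch.

A target is exceeded by at most $\bar I$. By summation by parts, the loss spent on rival $\mu$ through epoch $n$ is at most
$$u_0\bar I+\gamma\log2\sum_{m=1}^nu_{\mu,m}.$$
If $u<u_{\mu,m}$, then $m\log2<\gamma\log(1/\Phi_\mu(u))$. Integrating the number of such $m\le n$ over $u$ gives
$$\log2\sum_{m=1}^nu_{\mu,m}\le\gamma\Psi_\mu(2^n).$$
Thus $R_\theta\le f_n+C\log(2+f_n)$ throughout epoch $n$.

The targets of the preceding epoch give $R_\mu\le t\le\xi e^{J_\mu/\gamma}$ for rivals. With *A2*, they give $R_\lambda\le\Gamma R_\theta\le\xi e^{J_\lambda/2}$ for twins. The rounds assigned to $\theta$ give linearly growing information against all other configurations. The script is $1/\gamma$-safe, and Lemma 4.1 applies. ∎

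## Appendix F: Proof of Theorem 7.1

Arm 1 gives no information and has no loss under $\theta$ or $\lambda$. For both choices of $p_n$, direct calculation gives $I_\lambda\le c_\theta$ everywhere, $I_\mu(0,2)=2$, and
$$\tfrac12\,16^{-n}\le I_\mu(n,2)\le16^{-n}\qquad(n\ge1).$$

*Part 1.* For every integer $m\ge1$, treating $x\le m$ and $x>m$ separately shows that
$$I_\mu\le2m^2c_\theta+2^{-m}c_\lambda.$$
A plan of price $S$ has $V_\lambda\le W_\theta\le S$, so (8) gives $W_\lambda\le Se^S$. Its level is therefore at most $2m^2S+2^{-m}Se^S$. With $m=\lceil3S\rceil+1$, this is $O(1+S^3)$. Hence $D_\theta(\ell)=\Omega(\ell^{1/3})$.

Conversely, let $m=\lceil\ell^{1/3}\rceil$ and take $\lceil2\ell16^m\rceil$ copies of the order $(\{m\},2)$. This plan has level at least $\ell$, $\theta$-cost $O(\ell/m^2)$, and other costs at most $e^{O(m)}$. Lemma A.3 gives $D_\theta(\ell)=O(\ell^{1/3})$. Theorems 4.1 and 4.2 now give the stated order.

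After $\lambda$ is deleted there are no twins, and $\mu$ has no rival. At $\theta$, we have $\Phi_\mu(2/n^2)\ge32^{-n}/4$. So $\log(1/\Phi_\mu(u))=O(u^{-1/2})$ as $u\downarrow0$, and Theorem 6.2 gives bounded regret.

*Part 2.* Consider the plan whose stage $m\ge1$ consists of $2\cdot16^n$ copies of $(\{n\},2)$, where $n=\lceil2\log_2(m+1)\rceil$. This stage adds at least 1 to the level. Its $\theta$-cost is at most $2(m+1)^{-2}$, its $\lambda$-cost is $O(m^2)$, and its sum of $1/G(A_j)$ is polynomial in $m$.

Turn this plan into a script as in the proof of Theorem 4.2. The script satisfies the safety condition for $\mu$. By time $t$ it has entered at most $1+\log t$ stages, so $R_\theta(t)=O(1)$ and $R_\lambda(t)=O(\log^3t)$.

Use this script in the trials for $\theta$, and omit the test against $\lambda$ in those trials. Keep the scripts of Theorem 4.2 for $\lambda$ and $\mu$. When $\theta$ or $\mu$ is true, the proof of Lemma 4.1 is unchanged, and in particular $r_\theta(t)=O(1)$. When $\lambda$ is true, the probabilities $\rho_m$ still decay geometrically, and each trial for $\theta$ costs $O(\log^3t)$. The rule is therefore polylogarithmic.

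Finally, take any uniformly good rule with $r_\lambda(t)=O(\log t)$. For $p_n=2^{-n}$ we have $I_\mu\le3\sqrt{c_\theta c_\lambda}$ everywhere, so the Cauchy–Schwarz inequality gives
$$J_\mu(t)^2\le9R_\theta(t)R_\lambda(t).$$
By Lemma A.2, (2), Markov's inequality, and $J_\lambda\le R_\theta$, for all large $t$ the event
$$J_\mu(t)\ge\tfrac12\log t,\qquad R_\lambda(t)\le C(\log t)\,e^{2R_\theta(t)}$$
has $\mathsf P_\theta$-probability at least $1/2$. On this event, $\log t\le CR_\theta(t)e^{2R_\theta(t)}$. Hence
$$r_\theta(t)\ge\tfrac16\log\log t-O(1).\qquad∎$$
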